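\documentclass[reqno]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{question}{Question}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathrm{W}}
\newcommand{\LL}{\mathrm{L}}
\newcommand{\BB}{\mathrm{B}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\re}{Re}

\title{Sharp transfer of approximation rates for densities with zeros}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
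Hamm and Khurana proved that $\LL_p$ approximation rates transfer linearly to the Wasserstein distance $\W_p$ for densities bounded away from zero. We determine how far this extends to smooth densities $f$ with interior zeros, making no assumption on the shape of the zero set. First, in every dimension, linear transfer holds if and only if $f$ has no zero of order greater than $p/(p-1)$ and its zeros of order at least $1/(p-1)$ do not disconnect the domain. Second, we prove two lower bounds on $\W_p(f,g)$, one from the sublevel sets of $f$ and one from its separating zeros. In dimensions $d\leq3$ they give the optimal exponent $\theta$ in $\W_p(f,g)\leq C_f\|f-g\|_{\LL_p}^\theta$ for every such $f$ and every $p\in(1,\infty)$. Third, we construct polynomial densities with a single zero which show that the restriction on the dimension is sharp. For $p=2$, the formula for the exponent is valid exactly when $d\leq4$.
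\end{abstract}

\maketitle

\section{Introduction}

Error bounds in approximation theory are usually stated in $\LL_p$, while probability measures are often compared in the Wasserstein distance $\W_p$. An inequality between the two lets one reuse the classical bounds. Hamm and Khurana \cite[Question 2]{HK} ask when the \textit{local approximation power} of a class $\mathcal A$ of densities transfers at a target density $f$, meaning that
\begin{equation}\label{EQN:Local}
\inf_{g\in\mathcal A}\W_p(f,g)\leq C_f\inf_{g\in\mathcal A}\|f-g\|_{\LL_p(\Omega)}.
\end{equation}
They prove \eqref{EQN:Local} on bounded Lipschitz domains for densities bounded away from zero \cite[Theorem 3.4]{HK}. Without that hypothesis they obtain the power $\frac1p$ on the right-hand side, and they show with densities vanishing on an open set that this power cannot be raised in general \cite[Theorem 3.2, Proposition 3.3]{HK}.

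Many densities lie between these extremes, for example nonnegative polynomials and squares of smooth functions. To describe them, we say that $f$ \textit{admits the exponent} $\theta\in(0,1]$ if there is a constant $C_f$ such that
\begin{equation}\label{EQN:Transfer}
\W_p(f,g)\leq C_f\|f-g\|_{\LL_p(\Omega)}^\theta\qquad\text{for every probability density } g\in\LL_p(\Omega).
\end{equation}
For $\theta=1$ this says that \eqref{EQN:Local} holds with one constant for all classes $\mathcal A$. Let $\Theta_p(f)\in[\frac1p,1]$ be the supremum of the exponents that $f$ admits.

\begin{question}\label{Q:Linear}
Which smooth densities admit the exponent $1$?
\end{question}

\begin{question}\label{Q:Exponent}
For the remaining smooth densities, what is $\Theta_p(f)$?
\end{question}

We study both questions for densities that are smooth in $\Omega$ and bounded away from zero near $\partial\Omega$. Throughout, $p\in(1,\infty)$ and $q=\frac{p}{p-1}$.

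\subsection{Linear transfer}

Let $k_f$ be the largest order to which $f$ vanishes. Let the \textit{wall order} $w_f$ be the supremum of the even $j\geq2$ for which the zeros of order at least $j$ disconnect $\Omega$, with $w_f=0$ if there is no such $j$. These two numbers answer Question \ref{Q:Linear}.

\begin{theorem}[Informal statement of Theorem \ref{THM:Main} for $\theta=1$]\label{THM:LinearIntro}
In every dimension, $f$ admits the exponent $1$ if and only if $k_f\leq q$ and $w_f<q-1$.
\end{theorem}

For $p>2$, the positivity assumed in \cite{HK} is therefore necessary for each individual smooth target. For $p\leq 2$ it is not. When $p=2$, linear transfer holds exactly when $\{f>0\}$ is connected and the Hessian of $f$ is a nonzero matrix at every zero.

\subsection{The optimal exponent}

When linear transfer fails, the two orders no longer determine the answer. One also needs the size of the \textit{valleys} of $f$, the regions where $f$ is small. We measure it by
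\begin{equation}\label{EQN:Radius}
\begin{gathered}
R_\tau(x):=\sup\{r>0:\BB(x,r)\subset\Omega,\ f\leq\tau r^q\text{ on }\BB(x,r)\},\\
I(\tau):=\int_\Omega R_\tau(x)^{pq}\dd x,\qquad
\gamma_f:=\liminf_{\tau\to0^+}\frac{\log I(\tau)}{\log\tau}\in[0,\infty],
\end{gathered}
\end{equation}
where $\sup\emptyset=0$ and $\log0=-\infty$.

\begin{theorem}[Informal statement of Theorem \ref{THM:Main}]\label{THM:FormulaIntro}
Suppose that
\[d\leq d_*(p):=\frac{p^2}{\max\{p-1,\,2p-3\}}.\]
Then
\begin{equation}\label{EQN:Formula}
\Theta_p(f)=\min\left\{\frac{1+\gamma_f}{p+\gamma_f},\ \frac1p+\frac1{w_f+1}\right\},
\end{equation}
where the first entry is $1$ if $\gamma_f=\infty$. The inequality ``$\leq$'' holds in all dimensions.
\end{theorem}

Since $d_*(p)\geq3$ for all $p$, this answers Question \ref{Q:Exponent} in dimensions one, two and three. The zero set may be singular and may have infinitely many components.

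\subsection{A third obstruction in higher dimensions}

The condition on $d$ is not an artifact of the proof. A density can nearly vanish on the boundary of a thin pocket, so that excess mass placed inside is expensive to remove although the pocket is not cut off. In low dimensions such pockets force valleys that are at least as costly. In higher dimensions they need not.

\begin{theorem}[Informal statement of Theorem \ref{THM:Counterexample}]
If $d>d_*(p)+\frac13$, then \eqref{EQN:Formula} fails for a polynomial density with a single zero.
\end{theorem}

We have $d_*(3)=3$ and $d_*(2)=4$. Hence \eqref{EQN:Formula} holds for all $f$ and all $p$ if and only if $d\leq3$, and it holds for all $f$ with $p=2$ if and only if $d\leq4$.

\subsection{Prior Work}

Niles-Weed and Berthet \cite{NWB} bound $\W_p$ by a negative Besov norm for densities bounded below. They also show that no norm of $f-g$ controls $\W_p(f,g)$ uniformly over all pairs of densities. Their results for vanishing densities, like those of \cite{HK}, concern the worst case over a class. Here $f$ is fixed and only $g$ varies.

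The closest results to Theorem \ref{THM:LinearIntro} are those of Peyre \cite{Peyre} for $p=2$ and Ledoux \cite{Ledoux} for general $p$; see also Bobkov and G\"otze \cite{BG}. They bound $\W_p(f,g)$ by a negative Sobolev norm weighted by $f$, and so reduce linear transfer to the two-weight Poincar\'e inequality
\[\inf_{c\in\R}\int_\Omega|\phi-c|^q\dd x\leq C\int_\Omega|\nabla\phi|^qf\dd x.\]
For model weights such as $|x|^2$ with $q=2$, this follows from Hardy's inequality. For general weights there are Muckenhoupt's criterion on the line \cite{Muckenhoupt}, the capacitary criteria of Maz'ya \cite{Mazya}, and sufficient conditions for $A_q$ weights \cite{CW}. The densities in Theorem \ref{THM:LinearIntro} need not be $A_q$ weights, and the linearization gives no information about exponents below $1$.

On the line, the effect of zeros on transport costs has been studied for empirical measures; see Bobkov and Ledoux \cite{BL}. In particular, the power $\frac1{j+1}$ attached to a zero of order $j$ appears in work of Liu, Liu and Lu on $\W_\infty$ \cite{LLL}. We are not aware of an earlier determination of $\Theta_p(f)$ for general smooth densities in several variables, or of the dimension threshold.

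The radius $R_\tau$ is modeled on the critical radii used for Schr\"odinger operators by Fefferman and Phong \cite{Fefferman} and by Shen \cite{Shen}. Apart from standard facts, our proofs use the Malgrange preparation theorem and \cite[Theorem 3.4]{HK}.

\subsection{Outline}

Section \ref{SEC:Background} collects facts about transport and about zeros of finite order. Section \ref{SEC:Main} proves the lower bounds and the matching upper bounds, and Section \ref{SEC:Examples} gives examples. The counterexample is verified in Appendix \ref{APP:Counterexample}.

\section{Background}\label{SEC:Background}

\subsection{Notation}

Let $\Omega\subset\R^d$ be a bounded, connected Lipschitz domain. We often use the identities $p+q=pq$ and $(p-1)(q-1)=1$. Balls are open, $\|\cdot\|_p$ is the norm of $\LL_p(\Omega)$, and $\chi_E:=|E|^{-1}\one_E$ is the uniform probability density on $E$. Positive constants $c,C$ may depend on $f$, $\Omega$ and the fixed exponents. We write $A\asymp B$ when $cB\leq A\leq CB$.

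\begin{definition}
A probability density $f$ on $\Omega$ is \emph{admissible} if $f\in \mathrm C^\infty(\Omega)\cap\LL_p(\Omega)$ and $\liminf_{x\to\partial\Omega}f(x)>0$. A \emph{reservoir} is a connected Lipschitz domain $U\subset\Omega$ with $\inf_Uf>0$.
\end{definition}

From now on $f$ is admissible. The order of $f$ at $x$ is the least $j$ with $D^jf(x)\neq0$, or $\infty$ if there is none. Finite orders are even because $f\geq0$. For $j\geq2$, the set $Z_j$ of points of order at least $j$ is compact, and $Z:=Z_2$ is the zero set. Thus the maximal order $k_f\in\{0,2,4,\dots,\infty\}$ is attained, and $w_f\leq k_f$.

The function $R_\tau$ is upper semicontinuous, and the supremum defining it is attained when positive. Suppose $x_0\in Z_k$ with $q<k<\infty$, and let $r=c\tau^{1/(k-q)}$ with $\tau$ small. Then $f\leq Cr^k\leq\tau r^q$ on $\BB(x_0,2r)$, so $R_\tau\geq r$ on $\BB(x_0,r)$ and
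\begin{equation}\label{EQN:OneZero}
I(\tau)\geq c\,\tau^{\frac{pq+d}{k-q}}.
\end{equation}
Finally, put
\[\gamma(\theta):=\frac{p\theta-1}{1-\theta},\qquad\text{so that}\qquad\theta=\frac{1+\gamma(\theta)}{p+\gamma(\theta)}.\]
This is an increasing bijection from $(\frac1p,1)$ onto $(0,\infty)$.

\subsection{Optimal Transport}

For finite measures of equal mass, $\W_p(\mu,\nu)^p$ is the infimum of $\int|x-x'|^p\dd\pi$ over their couplings $\pi$. We identify functions with the measures they define. Adding one measure to both arguments does not increase $\W_p$, and multiplying both by $t$ multiplies $\W_p$ by $t^{1/p}$. Since $\W_p(f,g)\leq\diam(\Omega)$, it suffices to verify \eqref{EQN:Transfer} when $\|f-g\|_p\leq1$. In particular, a density that admits an exponent admits all smaller ones.

If $\mu,\nu$ are compactly supported on $\R$ with distribution functions $F,G$, then
\begin{equation}\label{EQN:OneDim}
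\W_p(\mu,\nu)^p=p(p-1)\iint_{s<t}(t-s)^{p-2}\big[(F(s)-G(t))_++(G(s)-F(t))_+\big]\dd s\dd t.
\end{equation}
This known formula follows by integrating $(x'-x)_+^p=p(p-1)\iint_{x\leq s<t<x'}(t-s)^{p-2}\dd s\dd t$ and its mirror image against the monotone coupling, which is optimal.

For nonnegative $a,b\in\LL_p(\Omega)$ of equal mass, let
\[D(a,b):=\W_p(f+a,f+b).\]
This is symmetric and satisfies the triangle inequality. The halving argument in (ii) below is known from the matching literature; see \cite{GT}.

\begin{lemma}\label{LEM:D}
The following hold.
\begin{enumerate}[(i)]
\item $D(a+a',b+b')\leq D(a,b)+D(a',b')$.
\item $\W_p(f,g)\leq C\,D\big((f-g)_+,(g-f)_+\big)$ for every probability density $g\in\LL_p(\Omega)$.
\item If $a$ and $b$ vanish outside a reservoir $U$, then $D(a,b)\leq C_U\|a-b\|_p$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), pass through $b+a'$ and discard common mass. For (ii), let $\bar g=\frac12(f+g)$. Discarding $\frac12g$ gives $\W_p(\bar g,g)\leq2^{-1/p}\W_p(f,g)$. Discarding $\frac12\min\{f,g\}$ gives $\W_p(f,\bar g)\leq2^{-1/p}D((f-g)_+,(g-f)_+)$. Now apply the triangle inequality and absorb the first term.

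For (iii), we use \cite[Theorem 3.4, Remark 3.5]{HK}: probability densities $u,u'\geq m>0$ on a bounded connected Lipschitz domain $U$ satisfy $\W_p(u,u')\leq C_Um^{-1/q}\|u-u'\|_{\LL_p(U)}$. By homogeneity this holds for any common mass. Apply it to the restrictions of $f+a$ and $f+b$ to $U$.
\end{proof}

\subsection{Zeros of finite order}

For $P(t)=\prod_{i=1}^n|t-z_i|^2$ with $z_i\in\mathbb C$, write
\[P^*(t,r):=\prod_{i=1}^n(|t-z_i|+r)^2.\]
The next lemma supplies finitely many directions such that, at each point, one of them detects the size of $f$ on balls of all radii at once. Estimates like (iii) go back to Yomdin \cite{Yomdin}.

\begin{lemma}\label{LEM:Chart}
Let $x_0$ be a zero of finite order $\kappa=2n$. There are numbers $0<\rho'<\rho\leq1$ with $\BB(x_0,20\rho)\subset\Omega$, a finite set $\mathcal V$ of unit vectors, and Borel sets $G_v$, $v\in\mathcal V$, with union $\BB(x_0,\rho')$, such that the following hold in the coordinates $x=x_0+y+tv$, $y\perp v$.
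\begin{enumerate}[(i)]
\item For $|y|<\rho'$ and $|t|<4\rho$, we have $f(x)\asymp P_y(t):=\prod_{i=1}^n|t-z_i(y)|^2$. Here $|z_i(y)|<\rho$, and the coefficients of $P_y$ are continuous in $y$.
\item If $x\in G_v$ and $r\leq8\rho$, then $f\leq CP_y^*(t,r)$ on $\BB(x,r)$.
\item $|\{x\in\BB(x_0,\rho'):\dist(x,Z)<r\}|\leq Cr$ for all $r>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Given nonzero homogeneous polynomials $H_i$ of degrees $i=1,\dots,\kappa-1$, there is a unit vector $v$ at which none of them vanishes and $\partial_v^\kappa f(x_0)\neq0$. By compactness of the set of normalized tuples $(H_i)$, there are $c>0$ and a finite set $\mathcal V$ of unit vectors with $\partial_v^\kappa f(x_0)\neq0$, such that every tuple has some $v\in\mathcal V$ with $|H_i(v)|\geq c\max_{|v'|=1}|H_i(v')|$ for all $i$.

For each $v\in\mathcal V$, the Malgrange preparation theorem \cite[Theorem 7.5.5]{Hormander} gives $f=u(y,t)P_y(t)$ near $x_0$. Here $u$ is smooth and positive, and $P_y$ is a real monic polynomial of degree $\kappa$, smooth in $y$, with $P_0(t)=t^\kappa$. Choose $\rho$ small, and then $\rho'$ so small that all roots have modulus less than $\rho$. Real roots have even multiplicity since $f\geq0$, and the others come in conjugate pairs. This proves (i).

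Let $G_v$ be the set of $x\in\BB(x_0,\rho')$ for which $v$ serves the tuple $H_i(v')=\partial_{v'}^if(x)$. Let $x\in G_v$ and $|x'-x|<r\leq8\rho$. By Taylor's formula, Leibniz's rule and $P_y^{(\kappa)}=\kappa!$,
\begin{align*}
|f(x')-f(x)|&\leq C\sum_{i=1}^{\kappa-1}|\partial_v^if(x)|r^i+Cr^\kappa
\leq CrP_y(t)+C\sum_{i=1}^{\kappa}|P_y^{(i)}(t)|r^i\\
&\leq CrP_y(t)+C\big(P_y^*(t,r)-P_y(t)\big).
\end{align*}
This gives (ii). If $f(x')=0$ and $r$ is small, it also gives $P_y^*(t,r)\geq(1+c)P_y(t)$, which forces $|t-z_i(y)|\leq Cr$ for some $i$. Fubini's theorem yields (iii).
\end{proof}

When $d=1$, the variable $y$ takes only the value $0$. If $k_f<\infty$, then finitely many balls $\BB(x_0,\rho')$ cover $Z$, and (iii) shows that $Z$ is a null set.

\section{Sharp transfer of approximation rates}\label{SEC:Main}

\subsection{Main result}

For $\theta\in(\frac1p,1]$, consider the following valley and wall conditions.
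\begin{itemize}
\item[$(\mathrm V_\theta)$] If $\theta<1$, then $I(\tau)=O(\tau^{\gamma(\theta)})$ as $\tau\to0^+$. If $\theta=1$, then $k_f\leq q$.
\item[$(\mathrm W_\theta)$] $\theta\leq\frac1p+\frac1{w_f+1}$, with strict inequality if $\theta=1$.
\end{itemize}
By \eqref{EQN:OneZero}, $(\mathrm V_\theta)$ implies that $k_f<\infty$.

\begin{theorem}\label{THM:Main}
Let $f$ be admissible and $\theta\in(\frac1p,1]$.
\begin{enumerate}[(i)]
\item If $f$ admits the exponent $\theta$, then $(\mathrm V_\theta)$ and $(\mathrm W_\theta)$ hold.
\item The converse is true if $\theta=1$, or $k_f\leq2$, or $d<d_*(p)$.
\item If $d\leq d_*(p)$, then $\Theta_p(f)$ is given by \eqref{EQN:Formula}.
\end{enumerate}
\end{theorem}

\subsection{Lower bounds}

The first lower bound comes from filling the valleys of $f$ with mass that must be brought in from outside.

\begin{proposition}\label{PROP:Valley}
If $f$ admits the exponent $\theta>\frac1p$, then $(\mathrm V_\theta)$ holds.
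\end{proposition}

\begin{proof}
Apply Vitali's covering lemma to the balls $\BB(x,R_\tau(x))$ of positive radius. We get disjoint balls $B_i$ from this family, of radii $r_i$, such that each ball of the family meets some $B_i$ of at least half its radius. Hence
\[I(\tau)\leq CS,\qquad S:=\sum_ir_i^{pq}|B_i|<\infty.\]
Let $B_i'$ be concentric with $B_i$ and of half the radius. Define
\[a:=2^{d+1}\tau\sum_ir_i^q\one_{B_i'},\qquad g:=\frac{f+a}{1+\|a\|_1}.\]
Then $\|f-g\|_p^p\leq C\|a\|_p^p\leq C\tau^pS$. For small $\tau$ we have $\|a\|_1\leq\frac13$, so
\[\int_{B_i'}g\geq\tfrac32\tau r_i^q|B_i|,\qquad\text{while}\qquad\int_{B_i}f\leq\tau r_i^q|B_i|.\]
Every coupling therefore brings mass at least $\frac12\tau r_i^q|B_i|$ into $B_i'$ over a distance at least $r_i/2$. Summing gives $\W_p(f,g)^p\geq c\tau S$.

Now \eqref{EQN:Transfer} yields $\tau S\leq C(\tau^pS)^\theta$. If $\theta<1$, then $S\leq C\tau^{\gamma(\theta)}$. If $\theta=1$, then $S=0$ for small $\tau$, and \eqref{EQN:OneZero} shows that $k_f\leq q$.
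\end{proof}

The second comes from forcing mass across a separating set of zeros.

\begin{proposition}\label{PROP:Wall}
If $f$ admits the exponent $\theta>\frac1p$, then $(\mathrm W_\theta)$ holds.
\end{proposition}

\begin{proof}
By Proposition \ref{PROP:Valley}, $k_f<\infty$. We may assume $j:=w_f\geq2$. Let $U,U'$ be distinct components of $\Omega\setminus Z_j$, and let $B,B'$ be balls with closures in $U\setminus Z$ and $U'\setminus Z$. For small $\eps>0$, the function $g:=f+\eps(\chi_B-\chi_{B'})$ is a density with $\|f-g\|_p=C\eps$.

The function $\psi:=\one_U\dist(\cdot,Z_j)$ is $1$-Lipschitz on every ball in $\Omega$. It is therefore Lipschitz on $\Omega$, which is quasiconvex. Let $\mu,\nu$ be the images of $f,g$ under $\psi$, with distribution functions $F,G$. Near $Z_j$ we have $f\leq C\dist(\cdot,Z_j)^j$. By Lemma \ref{LEM:Chart}(iii), there is $r_1>0$ such that
\[\mu((0,t])\leq Ct^{j+1}\quad\text{and}\quad F(t)=G(t)+\eps,\qquad 0\leq t<r_1.\]
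Let $\eps^{1/(j+1)}\leq r<r_1/3$ and $0<l\leq c\eps r^{-j}$ with $c$ small, so that $l\leq r$. Then
\[\int_r^{2r}\big(F(s)-G(s+l)\big)\dd s=\eps r-\int_r^{2r}\mu((s,s+l])\dd s\geq\eps r-l\mu((0,3r])\geq\frac{\eps r}2.\]
Insert this into \eqref{EQN:OneDim} and sum over $r=2^i\eps^{1/(j+1)}<r_1/3$, $i\geq0$. We obtain
\[\W_p(f,g)^p\geq c\,\W_p(\mu,\nu)^p\geq c\,\eps^p\sum_rr^{1-j(p-1)}.\]
The first term alone is $c\eps^{1+p/(j+1)}$, so $\theta\leq\frac1p+\frac1{j+1}$. If this bound equals $1$, then $j(p-1)=1$ and the right-hand side is at least $c\eps^p\log\frac1\eps$. This excludes $\theta=1$.
\end{proof}

\subsection{Main Technical Lemma}

For the upper bounds we move excess mass along lines into reservoirs. Fix $\rho\in(0,1]$, $c_0>0$ and $\kappa=2n\geq2$. Let $P(t)=\prod_{i=1}^n|t-z_i|^2$ with $|z_i|<\rho$, and let $\varphi\geq c_0P$ be integrable on $(-4\rho,4\rho)$. For $a\geq0$ of mass $m$, vanishing outside $(-\rho,\rho)$, put
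\[K(a):=\W_p\big(\varphi+a,\ \varphi+m\chi_{(2\rho,3\rho)}\big)^p.\]
The constants below do not depend on $a$, $\varphi$ or the roots.

\begin{lemma}\label{LEM:Line}
\begin{enumerate}[(i)]
\item We have
\[K(a)\leq C\begin{cases}m^p,&\kappa+1<q,\\ m^p\log(2+\frac1m),&\kappa+1=q,\\ m^{1+\frac p{\kappa+1}},&\kappa+1>q.\end{cases}\]
\item Suppose that $a$ vanishes to the left of $t_*\in(-\rho,\rho)$, and that $\re z_i>t_*$ for at most $j/2$ indices $i$. Let $\vartheta\in(\frac1p,1]$ satisfy $\vartheta<\frac1p+\frac1{j+1}$. For $r\in\{4\rho,2\rho,\rho,\rho/2,\dots\}$, put
\[F_r:=P^*(t_*,r),\qquad\eps_r:=\min\Big\{1,\ \frac1{rF_r}\int_{t_*}^{t_*+r}a\Big\}.\]
Then
\[K(a)\leq C\int a^p+C\sum_rr^{p+1}F_r\eps_r^{p\vartheta}\qquad\text{and}\qquad\sum_rr(F_r\eps_r)^p\leq C\int a^p.\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Xi\subset\R$ have at most $n$ points, and let $s\in\R$, $\ell>0$. Removing the $\frac{\ell}{8n}$-neighborhood of $\Xi$ from $[s+\frac\ell2,s+\ell]$ leaves a set of measure at least $\frac\ell4$, on which
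\begin{equation}\label{EQN:Avoid}
\dist(t,\Xi)\geq c\,(\ell+\dist(s,\Xi)).
\end{equation}
With $\Xi_0:=\{\re z_1,\dots,\re z_n\}$, this gives
\begin{equation}\label{EQN:Mass}
\int_s^{s+\ell}P\geq c\,\ell\,(\ell+\dist(s,\Xi_0))^\kappa.
\end{equation}
In particular, $c_0\int_s^{s+\rho}P\geq m_0$ for all $s$ and some constant $m_0>0$. If $m\geq m_0$, both estimates for $K(a)$ follow from the trivial bound $K(a)\leq(4\rho)^pm$ and from $m^p\leq C\int a^p$.

Assume $m<m_0$. Let $A(s):=\int_{-\infty}^sa$, and define $\ell(s)\in[0,\rho]$ by $c_0\int_s^{s+\ell(s)}P=A(s)$. The distribution functions $F,G$ of the two measures in $K(a)$ satisfy $G\leq F$, with equality outside $(-\rho,3\rho)$. For $s$ in that interval and $t>s$, the difference $F(s)-G(t)$ is at most $A(s)$, and it is nonpositive once $t\geq s+\ell(s)$. Thus \eqref{EQN:OneDim} gives
\begin{equation}\label{EQN:Flux}
K(a)\leq p\int_{-\rho}^{3\rho}A(s)\ell(s)^{p-1}\dd s.
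\end{equation}

Proof of (i): By \eqref{EQN:Mass}, $\ell(s)\leq C\min\{m^{1/(\kappa+1)},\ m\dist(s,\Xi_0)^{-\kappa}\}$. Insert this and $A\leq m$ into \eqref{EQN:Flux} and integrate. The three cases correspond to $\kappa(p-1)$ being less than, equal to, or greater than $1$.

Proof of (ii): Partition the points $s\in(t_*,3\rho)$ with $A(s)>0$ into the sets
\[S_r:=\big\{s:\ r/2<\max\{s-t_*,\ell(s)\}\leq r\big\}.\]
Fix $s\in S_r$ and write $\ell=\ell(s)$. On $[s,s+\ell]$ we have $t-t_*\leq2r$ and hence $P\leq CF_r$. Since also $A(s)\leq A(t_*+r)$,
\begin{equation}\label{EQN:AUpper}
A(s)\leq CrF_r\eps_r.
\end{equation}
For $t\in[s+\frac\ell2,s+\ell]$ and every $i$,
\[\frac{|t-z_i|}{|t_*-z_i|+r}\geq\frac{|t-z_i|}{|t-z_i|+3r}\geq\frac14\min\Big\{1,\frac{|t-z_i|}r\Big\}.\]
If $\re z_i\leq t_*$, the right-hand side is at least $\frac1{16}$, because $t-t_*\geq r/4$. Apply \eqref{EQN:Avoid} to the set $\Xi$ of real parts of the other roots. With $X:=\ell/r\leq 1$ and $Y:=\min\{1,\dist(s,\Xi)/r\}$, we find $A(s)\geq crF_rX(X+Y)^j$. Comparison with \eqref{EQN:AUpper} gives
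\[X(X+Y)^j\leq C\eps_r.\]

Put $\beta:=\frac{p\vartheta-1}{p-1}\in(0,1]$ and $e:=((j+1)\beta-1)_+$. The assumption on $\vartheta$ says that $(j+1)\beta<q$, so $e(p-1)<1$. Moreover,
\[XY^e\leq X^\beta(X+Y)^{j\beta}\leq C\eps_r^\beta.\]
Indeed, if $e=0$, then $X\leq X^{(j+1)\beta}$, and if $e>0$, then $j\beta=(1-\beta)+e$. Since $S_r$ lies in an interval of length $r$, we have $\int_{S_r}Y^{-e(p-1)}\dd s\leq Cr$. Therefore
\[\int_{S_r}A\ell^{p-1}\dd s\leq CrF_r\eps_r\cdot r^p\eps_r^{\beta(p-1)}=Cr^{p+1}F_r\eps_r^{p\vartheta}.\]
Summing over $r$ proves the first estimate. The second is Hardy's inequality, because $F_r\eps_r\leq\frac2u\int_{t_*}^{t_*+u}a$ for all $u\in[r,2r]$.
\end{proof}

\subsection{Upper bounds}

On each line we will move mass away from a median of the roots, so that it passes at most half of them. This accounts for the extra hypothesis in the next statement, which is valid in every dimension.

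\begin{proposition}\label{PROP:Upper}
Let $\theta\in(\frac1p,1]$ satisfy $(\mathrm V_\theta)$, $(\mathrm W_\theta)$ and
\begin{equation}\label{EQN:Half}
\theta<\frac1p+\frac1{j+1},\qquad j:=2\lfloor k_f/4\rfloor.
\end{equation}
Then $f$ admits the exponent $\theta$.
\end{proposition}

\begin{proof}
\textit{Step 1: moving mass into reservoirs.} We claim that there are reservoirs $U_1,\dots,U_N$ such that every $a\geq0$ with $\|a\|_p\leq1$ satisfies
\begin{equation}\label{EQN:Step1}
D\Big(a,\sum_im_i\chi_{U_i}\Big)\leq C\|a\|_p^\theta
\end{equation}
for some $m_i\geq0$ with sum $\|a\|_1$.

Each point of $\overline\Omega\setminus Z$ has a neighborhood whose intersection with $\Omega$ is a reservoir. By compactness, $\Omega$ is covered by finitely many reservoirs and finitely many of the sets $G_v$ from Lemma \ref{LEM:Chart}. By Lemma \ref{LEM:D}(i) we may assume that $a$ vanishes outside one of these sets. A reservoir is handled by Lemma \ref{LEM:D}(iii), so consider a set $G_v$ belonging to a zero of order $\kappa=2n$.

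Let $t_*(y)$ be the $\lceil n/2\rceil$-th smallest of the numbers $\re z_i(y)$. It is continuous in $y$, and at most $\lfloor n/2\rfloor\leq j/2$ of these numbers lie strictly on either side of it. Splitting $a$ once more and reflecting $t$ if necessary, we may assume that $a$ vanishes for $t<t_*(y)$.

Choose $\vartheta=1$ if $\theta=1$, and otherwise $\theta<\vartheta<\min\{1,\frac1p+\frac1{j+1}\}$. On each line parallel to $v$, use the monotone coupling from Lemma \ref{LEM:Line}(ii) with $\varphi=f$. These couplings depend measurably on $y$. They replace $a$ by
\[b(y,t):=\chi_{(2\rho,3\rho)}(t)\int a(y,t')\dd t'.\]
This function vanishes outside the reservoir $\{|y|<\rho',\ 2\rho<t<3\rho\}$, and $\|b\|_p\leq C\|a\|_p$. By Lemma \ref{LEM:D}(iii), it remains to bound $D(a,b)$.

On the set of pairs $(y,r)$ with $\eps_r(y)>0$, let $\nu$ be the product of $\mathrm dy$ and counting measure, weighted by $r^{1+pq}$. Put $\sigma:=F_r(y)/r^q$ and $\eps:=\eps_r(y)$. Integrating Lemma \ref{LEM:Line}(ii) in $y$ gives
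\begin{equation}\label{EQN:Nu}
D(a,b)^p\leq C\|a\|_p^p+C\int\sigma\eps^{p\vartheta}\dd\nu,\qquad\int(\sigma\eps)^p\dd\nu\leq C\|a\|_p^p.
\end{equation}
If $\theta=1$, then $\kappa\leq q$ and $\sigma\geq r^{\kappa-q}\geq c$. In this case \eqref{EQN:Nu} gives $D(a,b)\leq C\|a\|_p$ at once.

Let $\theta<1$ and $\gamma=\gamma(\theta)$. If $\eps_r(y)>0$, then $G_v$ contains a point $x=(y,t)$ with $t_*\leq t\leq t_*+r$. Lemma \ref{LEM:Chart}(ii) gives $f\leq C_1F_r(y)$ on $\BB(x,2r)\subset\Omega$. If also $\sigma\leq\tau$, it follows that $R_{C_1\tau}\geq r$ on the segment $\{y\}\times(t_*+\frac r2,t_*+r]$. These segments are disjoint, so
\[\nu\{\sigma\leq\tau\}\leq2I(C_1\tau)\leq C\tau^\gamma.\]
This holds for all $\tau>0$ because $I$ is bounded. Since $\gamma':=\gamma(\vartheta)>\gamma$, a dyadic summation gives $\int_{\{\sigma>\tau\}}\sigma^{-\gamma'}\dd\nu\leq C\tau^{\gamma-\gamma'}$. By $\eps\leq1$ and H\"older's inequality,
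\begin{align*}
\int\sigma\eps^{p\vartheta}\dd\nu
&\leq\tau\,\nu\{\sigma\leq\tau\}+\Big(\int(\sigma\eps)^p\dd\nu\Big)^\vartheta\Big(\int_{\{\sigma>\tau\}}\sigma^{-\gamma'}\dd\nu\Big)^{1-\vartheta}\\
&\leq C\tau^{1+\gamma}+C\|a\|_p^{p\vartheta}\,\tau^{\gamma(1-\vartheta)+1-p\vartheta}.
\end{align*}
Choose $\tau$ with $\tau^{p+\gamma}=\|a\|_p^p$. Both terms become $C\tau^{1+\gamma}=C\|a\|_p^{p\theta}$, which proves \eqref{EQN:Step1}.

\textit{Step 2: moving mass between reservoirs.} Call two reservoirs $U,U'$ equivalent if
\[D(m\chi_U,m\chi_{U'})\leq C_{U,U'}m^\theta,\qquad0<m\leq1.\]
This is an equivalence relation. Intersecting reservoirs are equivalent, by Lemma \ref{LEM:D}(iii) applied with a ball in their intersection. Each $x\in\Omega\setminus Z$ thus determines a class, which is locally constant in $x$.

Let $x_0$ be a zero of order $\kappa\leq w_f$, and fix one $v$ in Lemma \ref{LEM:Chart}. If $U\subset\BB(x_0,\rho')$ is a reservoir, then $m\chi_U$ has mass at most $C_Um$ on each line parallel to $v$. By Lemma \ref{LEM:Line}(i) and $(\mathrm W_\theta)$, the cost $K$ on each line is at most $C_Um^{p\theta}$. The logarithmic case is included, since it can occur only when $\theta<1$. By Lemma \ref{LEM:D}(iii), $U$ is therefore equivalent to $\{|y|<\rho',\ 2\rho<t<3\rho\}$. Hence the class is constant on $\BB(x_0,\rho')\setminus Z$.

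As $\Omega\setminus Z$ is dense, the class extends to a locally constant function on $\Omega\setminus Z_{w_f+2}$. This set is connected by the definition of $w_f$. So all reservoirs are equivalent.

\textit{Step 3: conclusion.} Let $\|f-g\|_p\leq1$. Apply \eqref{EQN:Step1} to $(f-g)_+$ and $(g-f)_+$, obtaining masses $m_i$ and $m_i'$. They have the same sum, which is at most $\min\{1,C\|f-g\|_p\}$. Choose $m_{il}\geq0$ with row sums $m_i$ and column sums $m'_l$. By Lemma \ref{LEM:D} and Step 2,
\[\W_p(f,g)\leq C\|f-g\|_p^\theta+C\sum_{i,l}D(m_{il}\chi_{U_i},m_{il}\chi_{U_l})\leq C\|f-g\|_p^\theta.\qedhere\]
\end{proof}

It remains to see when the valley condition implies \eqref{EQN:Half}.

\begin{proof}[Proof of Theorem \ref{THM:Main}]
Part (i) consists of Propositions \ref{PROP:Valley} and \ref{PROP:Wall}.

For (ii), assume $(\mathrm V_\theta)$ and $(\mathrm W_\theta)$. If $k_f\leq2$, then $j=0$ and \eqref{EQN:Half} is trivial. Otherwise $j\geq2$ and $k_f\geq2j>j+1$. If $\theta=1$, then $j+1<k_f\leq q$, which is \eqref{EQN:Half}.

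Let $\theta<1$. Then \eqref{EQN:Half} is trivial unless $j+1>q$. In that case \eqref{EQN:OneZero} and $(\mathrm V_\theta)$ give $\gamma(\theta)\leq\frac{pq+d}{2j-q}$. For any real $\Delta>0$, direct calculation shows that
\begin{equation}\label{EQN:Threshold}
\frac{pq+\Delta}{2j-q}\leq\frac{pq}{j+1-q}=\gamma\Big(\frac1p+\frac1{j+1}\Big)
\quad\Longleftrightarrow\quad\Delta\,\frac{j+1-q}{j-1}\leq pq,
\end{equation}
and likewise for strict inequalities. Furthermore,
\[\frac{j+1-q}{j-1}\leq\max\{1,3-q\}=\frac{pq}{d_*(p)}.\]
Thus \eqref{EQN:Half} holds if $d<d_*(p)$, and it holds with ``$\leq$'' if $d=d_*(p)$. Proposition \ref{PROP:Upper} now gives (ii).

For (iii), let $\theta^*$ be the right-hand side of \eqref{EQN:Formula}. Part (i) gives $\Theta_p(f)\leq\theta^*$ in every dimension. If $\frac1p<\theta<\theta'<\theta^*$, then both conditions hold for $\theta$ and for $\theta'$. By the previous paragraph $\theta'\leq\frac1p+\frac1{j+1}$, so $\theta$ satisfies \eqref{EQN:Half}. Hence $f$ admits $\theta$.
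\end{proof}

\begin{remark}
The exponents apply to any approximation scheme after clipping and normalizing as in \cite{HK}. If $u\in\LL_p(\Omega)$ and $\|f-u\|_1\leq\frac12$, then $g:=u_+/\|u_+\|_1$ satisfies $\|f-g\|_p\leq2\|f-u\|_p+2\|f\|_p\|f-u\|_1$. So \eqref{EQN:Transfer} gives $\W_p(f,g)\leq C\|f-u\|_p^\theta$.
\end{remark}

\section{Examples}\label{SEC:Examples}

\subsection{A bound in every dimension}

The two orders alone give the following exponent.

\begin{corollary}\label{COR:Orders}
Let $f$ be admissible with $q<k:=k_f<\infty$. In every dimension, $f$ admits the exponent
\[\theta=\min\left\{\frac{p+k+1}{pk+1},\ \frac1p+\frac1{w_f+1}\right\}.\]
If $Z_k$ contains a piece of a smooth hypersurface, then $f$ admits no larger exponent.
\end{corollary}

\begin{proof}
Suppose that $f\leq\tau r^q$ on $\BB(x,r)\subset\Omega$ with $\tau$ small. Then $x$ lies in one of finitely many balls from Lemma \ref{LEM:Chart} that cover $Z$, and \eqref{EQN:Mass} gives $\tau r^q\geq cr^k$. So $r\leq Cr_\tau$, where $r_\tau:=\tau^{1/(k-q)}$, and $f(x)\leq Cr_\tau^k$. By Lemma \ref{LEM:Chart}(i), the set of such $x$ has measure at most $Cr_\tau$. Thus $I(\tau)\leq Cr_\tau^{pq+1}$. Since
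\[\gamma\Big(\frac{p+k+1}{pk+1}\Big)=\frac{pq+1}{k-q},\]
condition $(\mathrm V_\theta)$ holds. Condition \eqref{EQN:Half} is trivial if $j+1\leq q$, and otherwise follows from \eqref{EQN:Threshold} with $\Delta=1<d_*(p)$. So Proposition \ref{PROP:Upper} applies.

If $Z_k$ contains a piece of hypersurface, then $R_\tau\geq cr_\tau$ within distance $cr_\tau$ of it. Hence $I(\tau)\geq cr_\tau^{pq+1}$, and Theorem \ref{THM:Main}(i) gives optimality.
\end{proof}

\subsection{Isolated zeros}

Let $d\geq2$. Suppose that $0$ is the only zero of $f$, and that $f\asymp\sum_i|x_i|^{k_i}$ near it, with even $k_1\leq\dots\leq k_d$. If $k_1\leq q$, transfer is linear. Otherwise put $r_\tau=\tau^{1/(k_1-q)}$. Then $R_\tau\leq Cr_\tau$, and $R_\tau$ vanishes outside a box with sides $Cr_\tau^{k_1/k_i}$. Also $R_\tau\geq cr_\tau$ on a box with sides $cr_\tau^{k_1/k_i}$. Hence $I(\tau)\asymp r_\tau^{pq+\Delta}$ with $\Delta=\sum_ik_1/k_i$. If $d\leq d_*(p)$ or $k_1=2$, we conclude that
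\[\Theta_p(f)=\frac{p+k_1+\Delta}{pk_1+\Delta}.\]
A nondegenerate quadratic zero thus has exponent $\min\{1,\frac{p+2+d}{2p+d}\}$. For $p=d=2$, the zeros $x_1^4+x_2^4$ and $x_1^4+x_2^8$ have the same order but different exponents, namely $\frac45$ and $\frac{15}{19}$.

\subsection{Sharpness of the dimension}

\begin{theorem}\label{THM:Counterexample}
Let $d>d_*(p)+\frac13$, and let $\Omega$ be the unit ball of $\R\times\R^{d-1}$. Take $j=2$ if $p\geq2$, and a sufficiently large even $j$ if $p<2$. The density
\[f(x,y)=c\,\big[(|y|^2-x^3)^j+x^{3j-2}|y|^2\big]\]
vanishes only at the origin, and $\Theta_p(f)$ is strictly smaller than the right-hand side of \eqref{EQN:Formula}.
\end{theorem}

The pocket is the cusp $\{|y|^2<x^3\}$. For $p=2$ and $d=5$, the proof in Appendix \ref{APP:Counterexample} gives $\Theta_2(f)\leq\frac{37}{44}$, while the right-hand side of \eqref{EQN:Formula} is at least $\frac{16}{19}$.

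\section{Conclusion}

For smooth densities that stay positive near the boundary, the transfer theorem of \cite{HK} extends as follows.
\begin{enumerate}
\item \textbf{Linear transfer (Theorem \ref{THM:Main}).} In every dimension, it holds exactly when $k_f\leq q$ and $w_f<q-1$.
\item \textbf{Optimal exponents (Theorem \ref{THM:Main}, Corollary \ref{COR:Orders}).} The valley and wall lower bounds determine $\Theta_p(f)$ for $d\leq d_*(p)$, and in particular for $d\leq3$.
\item \textbf{The role of dimension (Theorem \ref{THM:Counterexample}).} For $d>d_*(p)+\frac13$ they do not, even for polynomials.
\end{enumerate}
We have not decided whether \eqref{EQN:Formula} holds when $d_*(p)<d\leq d_*(p)+\frac13$, a range that contains no integer for $p=2$ or $p=3$. Nor have we decided Theorem \ref{THM:Main}(ii) for $d=d_*(p)$. Zeros on $\partial\Omega$ are not treated.

\appendix

\section{Proof of Theorem \ref{THM:Counterexample}}\label{APP:Counterexample}

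Write $\Phi:=|y|^2-x^3$. Both terms of $f$ are nonnegative, and they vanish together only at the origin. So $f$ is admissible and $w_f=0$.

\textit{Step 1: the exponents.} Put $\Delta:=d-\frac13>d_*(p)$. If $p\geq2$, then $\Delta(3-q)>pq$, and if $p<2$, then $\Delta>pq$. In both cases our choice of $j$ gives
\begin{equation}\label{EQN:Choice}
\Delta(j+1-q)>pq(j-1).
\end{equation}
In particular $j+1>q$, that is, $jp-j-1>0$. Define
\begin{gather*}
\alpha_1:=p+2j+\Delta,\qquad\alpha_2:=2jp+\Delta,\qquad n:=p+j+1,\\
b:=\frac2{3j},\qquad\beta:=\min\Big\{b,\ \frac p{3(jp-j-1)}\Big\},\\
\theta_0:=\min\Big\{\frac{\alpha_1}{\alpha_2},\ \frac{\alpha_1+bn}{\alpha_2+b(jp+1)}\Big\},\qquad
\theta_1:=\frac{\alpha_1+\beta n}{\alpha_2+\beta(j+1)p}.
\end{gather*}
We claim that $\frac1p<\theta_1<\theta_0<1$. Since $2j>q$, we have $\alpha_1<\alpha_2$ and $\gamma(\alpha_1/\alpha_2)=\frac{pq+\Delta}{2j-q}$. By \eqref{EQN:Threshold} and \eqref{EQN:Choice},
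\[\frac{n}{(j+1)p}=\frac1p+\frac1{j+1}<\frac{\alpha_1}{\alpha_2},\]
and $\theta_1$ lies strictly between these two numbers. If $\beta=b$, then $\theta_1$ is also smaller than the second entry of $\theta_0$, because $p>1$. If $\beta<b$, then $p>2$, so $j=2$ and
\[\frac1{\theta_1}-1=\frac{\alpha_2-\alpha_1+\frac p3}{\alpha_1+\beta n}>\frac{\alpha_2-\alpha_1+\frac{p-2}3}{\alpha_1+bn}=\frac{\alpha_2+b(jp+1)}{\alpha_1+bn}-1.\]
This proves the claim. It now suffices to show that $\gamma_f\geq\gamma(\theta_0)$ and $\Theta_p(f)\leq\theta_1$.

\textit{Step 2: the valleys.} Let $\gamma=\gamma(\theta_0)$, let $\tau$ be small, and let $r$ be dyadic. Suppose $r<R_\tau(z)\leq2r$ at $z=(x,y)$. Define $\Lambda$ by $\Lambda^j=C\tau r^q$ with a suitable constant. Then on $\BB(z,r)$ both terms of the polynomial defining $f$ are at most $\Lambda^j$. In particular $|\Phi|\leq\Lambda$ there, and moving $y$ radially outward shows that $r(2|y|+r)\leq2\Lambda$.

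Sort these points $z$ by the least $h\in\{2\sqrt\Lambda,4\sqrt\Lambda,\dots\}$ with $|y|\leq h$, and put $\eta:=\Lambda/h^2$. For a nonempty class, of volume $V$, we claim that
\begin{equation}\label{EQN:Class}
h\leq C,\qquad r\leq C\eta h,\qquad V\leq C\eta h^\Delta,\qquad ch^b\leq\eta\leq1.
\end{equation}
In the first class $\eta=\frac14$, $r\leq h$ and $|x|^3\leq Ch^2$, so \eqref{EQN:Class} holds. In the other classes $|y|>h/2\geq2\sqrt\Lambda$, whence $r\leq2\eta h$ and $x^3\asymp h^2$. For fixed $y$, the condition $|\Phi|\leq\eta h^2$ confines $x$ to an interval of length $C\eta h^{2/3}$, which gives the bound on $V$. Finally, $ch^{2j+2/3}\leq x^{3j-2}|y|^2\leq\eta^jh^{2j}$ gives $\eta\geq ch^b$.

By the definition of $\theta_0$, the inequality
\[\eta^nh^{\alpha_1}\leq C\big(\eta^{jp+1}h^{\alpha_2}\big)^{\theta_0}\]
holds at $\eta=1$ and at $\eta=ch^b$. Both sides are powers of $\eta$, so it holds in between. Together with \eqref{EQN:Class}, it yields
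\[r^pV^{1-\theta_0}\leq C(\eta h)^p(\eta h^\Delta)^{1-\theta_0}\leq C(\eta^jh^{2j})^{p\theta_0-1}\leq C(\tau r^q)^{p\theta_0-1}.\]
Equivalently, $r^{pq}V\leq C\tau^\gamma$. There are $O(\log^2\frac1\tau)$ classes $(r,h)$ with $r\geq\tau^\gamma$. The points with $R_\tau\leq2\tau^\gamma$ contribute at most $C\tau^\gamma$ to $I(\tau)$. Hence $I(\tau)\leq C\tau^\gamma\log^2\frac1\tau$, and $\gamma_f\geq\gamma$.

\textit{Step 3: the pocket.} For small $h>0$, put
\[L:=h^{2/3},\qquad\eta:=h^\beta,\qquad M:=h^{2j+\Delta},\qquad m:=C_0\eta^{j+1}M,\]
where $C_0$ is a large constant. Let $E:=\{L<x<2L,\ |y|<h/2\}$, and let $B$ be a fixed ball with closure in $\Omega\setminus\{0\}$. Then $g:=f+m(\chi_E-\chi_B)$ is a density for small $h$. As $|E|\asymp h^\Delta$,
\begin{equation}\label{EQN:PocketNorm}
\|f-g\|_p^p\leq Cm^p|E|^{1-p}\leq Ch^{\alpha_2+\beta(j+1)p}.
\end{equation}

Let $\phi_1(x)\in[0,1]$ be $\frac2L$-Lipschitz, equal to $1$ on $[L,2L]$ and to $0$ outside $[L/2,3L]$. Put
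\[\phi_2:=\min\Big\{1,\frac{(-\Phi)_+}{\eta h^2}\Big\},\qquad\phi:=\phi_1\phi_2.\]
Then $\phi=1$ on $E$ and $\phi=0$ on $B$. So an optimal coupling $\pi$ of $f$ and $g$ satisfies
\[m=\int\big(\phi(z')-\phi(z)\big)\dd\pi(z,z').\]
The $\eta h$-neighborhood of the support of $\phi$ lies in the convex set $Q:=\{L/4\leq x\leq4L,\ |y|\leq7h\}$. On $Q$ we have $|\nabla\Phi|\leq Ch$, and $\int_Qf\leq CM$. Write $W:=\W_p(f,g)$, and divide the pairs with $\phi(z)\neq\phi(z')$ into three groups.
\begin{enumerate}[(i)]
\item Pairs with $|z-z'|\geq\eta h$ have total mass at most $W^p(\eta h)^{-p}$.
\item If $|z-z'|<\eta h$ and $\phi_2(z)=\phi_2(z')$, then $z\in Q$ and $|\phi(z)-\phi(z')|\leq2|z-z'|/L$. By H\"older's inequality, these pairs contribute at most $CM^{1/q}W/L$.
\item For the remaining pairs, $z$ lies in $Q':=\{z\in Q:|\Phi|\leq C\eta h^2\}$. We have $|Q'|\leq C\eta h^\Delta$, and $f\leq C\eta^jh^{2j}$ on $Q'$ because $\eta\geq h^b$. Their total mass is at most $C\eta^{j+1}M\leq m/2$ if $C_0$ is large.
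\end{enumerate}
Thus $m/2\leq W^p(\eta h)^{-p}+CM^{1/q}W/L$, and therefore
\[W^p\geq cM\min\big\{\eta^nh^p,\ \eta^{(j+1)p}h^{2p/3}\big\}=c\,h^{\alpha_1+\beta n}.\]
The first entry is the minimum because $\beta(jp-j-1)\leq p/3$. Comparing with \eqref{EQN:PocketNorm} and letting $h\to0$ gives $\Theta_p(f)\leq\theta_1$. \hfill\qedsymbol

\end{document}
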